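# Pseudo kernels for noisy low rank loss: size, rebuilds and accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study loss vectors for $N$ experts that lie within Euclidean distance $\epsilon$ of an unknown $d$-dimensional kernel. Liu et al. (2021) maintain a pseudo kernel, a subspace close to the current loss, and restart mirror descent whenever it changes. We ask how accurate a pseudo kernel can be if its dimension is at most $k$ and it may be rebuilt, in any way, at most $M$ times. For $M\ge d\ln(3d)$ and $\epsilon\le\sqrt N/(4d)$, the optimal error is

$$\epsilon\,\Big(\frac{\sqrt N}{\epsilon}\Big)^{d/(M+1)}\sqrt{1+\frac{d}{k-d+1+\ln(M+1)}}$$

up to a factor $O(\sqrt{\ln d+\ln\ln(\sqrt N/\epsilon)})$. The formula is exact up to absolute constants once $k-d\ge\min\{d,\ln(M+1)\}$. There is also a sharp threshold at error $\epsilon\sqrt{(k+1)/(k+1-d)}$. Above it $O(d\ln(\sqrt N/\epsilon))$ rebuilds suffice, and below it the number needed is exponential in $k-d$. The same trade-off governs the asymptotic regret of mirror descent with $M$ restarts.

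**Keywords:** Online expert advice, Low rank loss, Pseudo kernel, Restarts, Lower bounds

## 1. Introduction

In the expert advice problem, a learner chooses a distribution $w_t$ on $N$ experts and then sees a loss vector $x_t$. It is judged by

$$\mathrm{Regret}_T=\sum_{t=1}^T w_t\cdot x_t-\min_{i\in[N]}\sum_{t=1}^Tx_t(i).$$

Hazan et al. (2016) consider losses in an unknown $d$-dimensional subspace, the kernel. They restart online mirror descent (OMD) with a new quadratic regularizer whenever the span of the losses grows, which happens at most $d$ times. Koren and Livni (2017) improve the dependence on $d$ with a regularizer that changes on every round. Barman et al. (2018) allow noise of norm $\epsilon$ and obtain regret $O((\sqrt d+\epsilon)\sqrt T)$ when the kernel is known.

Liu et al. (2021) treat noise and an unknown kernel together, by replacing the span with a *pseudo kernel*. Three of its features enter their analysis:

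- its dimension $k$, which is the rank of the learned part of the regularizer;
- the number $M$ of changes, each costing an ellipsoid computation and a restart;
- its error, the distance from the loss to the pseudo kernel.

They state that $k=M=d$ is compatible with error $O((dN\epsilon)^{1/3})$. We ask which triples are possible at all. Put $\kappa=\sqrt N/\epsilon$. The answer has four parts.

1. **Rebuilds set the exponent.** If $k\ge\min\{M,2d\}$, the optimal error is $\Theta(\epsilon\kappa^{d/(M+1)})$. The triple stated by Liu et al. is therefore impossible for $d\ge3$ (Remark 8).
2. **Size sets a threshold.** Error slightly above $\alpha_0\epsilon$, where $\alpha_0=\sqrt{(k+1)/(k+1-d)}$, takes $O(d\ln\kappa)$ rebuilds. Error slightly below it takes $e^{\Omega(k-d)}$.
3. **The two costs multiply.** The environment can make the learner pay both on the same sequence. This gives the formula in the abstract.
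4. **Regret follows the error.** Over all quadratic regularizers changed at most $M$ times, the best asymptotic coefficient of $\sqrt T$ for restarted OMD is $\Theta(\sqrt d+\epsilon\kappa^{d/(M+1)})$. With fewer than $3d/2$ restarts we also obtain regret $O(\sqrt T(d+d^{1/2}(N\epsilon)^{1/3}))$ for every $T$, where Liu et al. have $d^{4/3}$ in the second term.

The closest other work is on lifelong representation learning (Balcan et al., 2015; Balcan and Zhang, 2016; Cao et al., 2022; Wang et al., 2025). In our terms, Cao et al. reach error $O(\sqrt d\,\epsilon)$ with dimension $O(d)$ and $\tilde O(d)$ rebuilds. The factor $\alpha_0$ appears in their offline semidefinite rounding. We show that it is attainable online, and that it is a barrier even with unlimited computation.

The streaming coresets of Esfandiari et al. (2024) also lose a factor $\tilde O(\sqrt d)$. Woodruff and Zhou (2026) bound subspace movement for the sum of squared errors, whereas we constrain every round. If columns are only appended, our upper bound becomes a determinant estimate of the kind known for greedy reduced bases (DeVore et al., 2013). We claim no novelty for that case.

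Table 1: Guarantees for a pseudo kernel

| | dimension | rebuilds | error |
|---|---|---|---|
| Liu et al. (2021), as stated | $d$ | $d$ | $O((dN\epsilon)^{1/3})$ |
| Cao et al. (2022) | $O(d)$ | $\tilde O(d)$ | $O(\sqrt d\,\epsilon)$ |
| Corollary 10 | $\ge\min\{M,2d\}$ | $M\ge d$ | $\Theta(\epsilon\kappa^{d/(M+1)})$ |
| Corollary 11 | $k\ge d$ | $32d\delta^{-2}\ln(9\kappa/\delta)$ suffice | $(1+\delta)\alpha_0\epsilon$ |
| Corollary 11 | $k\ge d$ | $e^{\delta^2(k+1-d)/2}-1$ needed | $(1-\delta)\alpha_0\epsilon$ |

Section 2 defines the problem. Sections 3 and 4 give algorithms and lower bounds, and Section 5 transfers them to regret.

## 2. Preliminaries

We write $\|\cdot\|$ and $\mathrm{dist}$ for Euclidean norm and distance, $P_V$ for the orthogonal projection onto $V$, and $\|z\|_H^2=z^THz$. The simplex is $\Delta(N)$, the standard basis is $e_1,\dots,e_N$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants.

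### 2.1. Problem setting

A finite or infinite sequence is *admissible* if there is a subspace $U$ of dimension at most $d$ such that

$$x_t=l_t+\epsilon_t,\qquad l_t\in U\cap[-1,1]^N,\qquad\|\epsilon_t\|\le\epsilon .$$

The learner knows $N,d,\epsilon$ and sees only the $x_t$.

A *$(k,M)$-strategy* is deterministic. It starts with a subspace $V_0$ and outputs a subspace $V_t$ after seeing $x_t$. All these subspaces have dimension at most $k$. On every admissible sequence, $V_t\ne V_{t-1}$ on at most $M$ rounds.

The *error* of a strategy is the supremum of $\mathrm{dist}(x_t,V_t)$ over rounds and admissible sequences. Let $\rho(k,M)$ be the infimum of the error over all $(k,M)$-strategies.

Throughout, $1\le d\le\min\{k,M\}$, $k\le N$ and $0<\epsilon\le\sqrt N$. We put

$$\kappa=\frac{\sqrt N}\epsilon,\quad n=M+1,\quad s=k+1-d,\quad\alpha_0=\sqrt{1+\frac ds},\quad\alpha=\sqrt{1+\frac d{s+\ln n}} .$$

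### 2.2. Online mirror descent

A *restarted OMD* holds a matrix $H\succ0$ and a counter $\tau$, initially $0$. After seeing $x_t$ it may *restart*, which means choosing a new $H$ as a function of the history and setting $\tau=0$. In either case it then increments $\tau$ and sets

$$w_{t+1}=\arg\min_{w\in\Delta(N)}\;x_t\cdot w+\sqrt\tau\,\|w-w_t\|_H^2 .\tag{1}$$

It has *rank $k$* if every $H$ is $\beta I+B$, with $\beta>0$ and $B\succeq0$ of rank at most $k$. Rank $N$ is no restriction. The algorithms of Hazan et al. and Liu et al. follow this scheme, with the constant in the learning rate absorbed into $H$.

We use the standard bound for projected gradient descent, in the norm $\|\cdot\|_H$.

**Theorem 1 (Zinkevich, 2003)** *Suppose that $\|w-w'\|_H\le D$ for all $w,w'\in\Delta(N)$, and that $\|x_t\|_{H^{-1}}\le G$. From any starting point, the regret of (1) over $\tau=1,\dots,L$ is at most $(D^2+G^2/2)\sqrt L$.*

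## 3. Algorithms for a pseudo kernel of limited size

The first algorithm ignores losses near the current pseudo kernel. It passes the others to the Frequent Directions sketch (Liberty, 2013; Ghashami et al., 2016). We count its updates by a log-determinant, a potential also used with this sketch by Luo et al. (2016).

**Algorithm 1** Pseudo kernel of size $k$ and error $r$

> Initialize $B=0$.
> On round $t$, while $\mathrm{dist}(x_t,\mathrm{range}\,B)>r$, perform the following *update*:
> 1. Set $B\leftarrow B+x_tx_t^T$.
> 2. If $B$ has rank $k+1$, set $B\leftarrow B-\sigma\Pi$, where $\sigma$ is its least positive eigenvalue and $\Pi$ projects onto its range.
>
> Output $V_t=\mathrm{range}\,B$.

**Proposition 2** *If Algorithm 1 performs at least $m\ge1$ updates on an admissible sequence, then for every $\mu>0$,*

$$\ln\Big(1+\frac{r^2}\mu\Big)<\frac dm\ln\Big(1+\frac{4Nm}{d\mu}\Big)+\frac{\alpha_0^2\epsilon^2}\mu .\tag{2}$$

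**Proof** Take $\dim U=d$ and let $P=I-P_U$. Let $z_1,\dots,z_m$ be the inserted vectors, with repetitions, and set $\sigma_i=0$ when step 2 is skipped. After $m$ updates,

$$\sum_iz_iz_i^T=B+\sum_i\sigma_i\Pi_i.$$

A projection $\Pi$ of rank $k+1$ has $\mathrm{tr}(P\Pi)\ge s$. Hence

$$\mathrm{tr}(PB)+s\sum_i\sigma_i\le m\epsilon^2.\tag{3}$$

Let $\Phi=\ln\det(I+B/\mu)$. Step 1 raises $\Phi$ by $\ln(1+z_i^T(\mu I+B)^{-1}z_i)$. This exceeds $\ln(1+r^2/\mu)$, because the component of $z_i$ in the null space of $B$ is longer than $r$. Step 2 lowers $\Phi$ by at most $(k+1)\sigma_i/\mu$.

Now apply Hadamard's inequality in an orthonormal basis adapted to $U$. Since $\mathrm{tr}B\le m(\sqrt N+\epsilon)^2\le4Nm$, concavity of the logarithm gives

$$\Phi\le d\ln\Big(1+\frac{4Nm}{d\mu}\Big)+\frac{\mathrm{tr}(PB)}\mu .$$

Finally, (3) gives $\mathrm{tr}(PB)+(k+1)\sum_i\sigma_i\le\alpha_0^2m\epsilon^2$. Combining these estimates proves (2). ∎

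### 3.1. Parameter optimization

**Theorem 3** *Algorithm 1 achieves the following bounds.*

*(a) $\rho(k,M)\le4\alpha_0^{1-d/n}\,\epsilon\kappa^{d/n}$.*

*(b) If $0<\delta\le1$ and $M\ge32d\delta^{-2}\ln(9\kappa/\delta)$, then $\rho(k,M)\le(1+\delta)\alpha_0\epsilon$.*

**Proof** In each part, let $r$ be the claimed error.

(a) Take $\mu=\alpha_0^2\epsilon^2$, so that $r^2=16\mu(N/\mu)^{d/n}$. If $\mu>N$, then $r\ge4\sqrt N$ and no update occurs. Otherwise suppose that $n$ updates occur. Since $(1+4y)^{1/y}\le5$ for $y\ge1$, inequality (2) gives $r^2/\mu<5e(N/\mu)^{d/n}$. This contradicts $5e<16$.

(b) Put $\xi=1-(1+\delta)^{-2}\ge\delta/2$ and $\mu=\alpha_0^2\epsilon^2/\xi\ge\epsilon^2$. The left side of (2) is $-\ln(1-\xi)\ge\xi+\xi^2/2$. With $y=m/d$ we obtain

$$\frac{y\delta^2}8<\ln(1+4\kappa^2y)\le\ln\Big(1+\frac{64\kappa^2}{\delta^2}\Big)+\frac{y\delta^2}{16}.$$

Thus $y\le32\delta^{-2}\ln(9\kappa/\delta)$. ∎

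### 3.2. Error below $\alpha_0\epsilon$

For smaller errors we refit the pseudo kernel to all past losses. The analysis combines an eluder argument (Russo and Van Roy, 2013) with the tensor power method of Barvinok (2014).

**Theorem 4** *Let $p\ge1$ be an integer and $E=\binom{d+p-1}p$. If $M\ge2pE\ln\kappa$, then $\rho(d,M)\le10\epsilon\sqrt{1+d/p}$.*

**Proof** Let $r$ be the claimed error, and start with $V_0=\{0\}$. Whenever $\mathrm{dist}(x_t,V_{t-1})>r$, choose any subspace of dimension at most $d$ within distance $\epsilon$ of all losses so far. One exists, because $U$ qualifies.

Index these rounds by $i=1,\dots,m$. On round $i$ there is a unit vector $v_i$, orthogonal to the discarded subspace, with $v_i\cdot x_i>r$. It satisfies $|v_i\cdot x_j|\le\epsilon$ for $j<i$. Therefore

$$v_i\cdot l_i>r-\epsilon,\qquad|v_i\cdot l_j|\le2\epsilon\quad(j<i).$$

Take $\dim U=d$ and work in the symmetric $p$-th tensor power of $U$, which has dimension $E$. Define

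$$a_i=\Big(\frac{l_i}{2\epsilon}\Big)^{\otimes p},\quad g_i=(P_Uv_i)^{\otimes p},\quad\Sigma_0=I,\quad\Sigma_i=\frac{E\,\Sigma_{i-1}+a_ia_i^T}{E+1}.$$

The matrix $\Sigma_{i-1}$ is a convex combination of $I$ and the earlier $a_ja_j^T$, so $g_i^T\Sigma_{i-1}g_i\le1$. By Cauchy–Schwarz,

$$a_i^T\Sigma_{i-1}^{-1}a_i\ge\Big(\frac{r-\epsilon}{2\epsilon}\Big)^{2p}\ge\big(e^3(1+d/p)\big)^p\ge e^2E.$$

It follows that $\det\Sigma_i\ge(1+1/E)^{-E}(1+e^2)\det\Sigma_{i-1}\ge e\det\Sigma_{i-1}$. All eigenvalues of $\Sigma_m$ are at most $\kappa^{2p}$, so $m\le2pE\ln\kappa$. ∎

## 4. Lower bounds

Let $\mathcal N$ be a family of seminorms. We say that *$r$ can be forced against $\mathcal N$* if the following holds. For every rule choosing $\nu_t\in\mathcal N$ as a function of $x_1,\dots,x_{t-1}$, some admissible $x_1,\dots,x_n$ has $\nu_t(x_t)\ge r$ for all $t$.

Let $\mathcal N_k=\{\mathrm{dist}(\cdot,V):\dim V\le k\}$. If $r$ can be forced against $\mathcal N_k$, then $\rho(k,M)\ge r$. Indeed, take $\nu_t=\mathrm{dist}(\cdot,V_{t-1})$, and note that $V_t=V_{t-1}$ on at least one of the $M+1$ rounds.

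### 4.1. A chain of losses

The environment keeps a direction $u_t$, presents it at growing scales, and bends it slightly on each round to escape $\nu_t$. When the scale can grow no further, it spends one dimension of the kernel. That step also links the old direction to the new one, so unused growth carries over. The carry is what gives the exact exponent $d/n$.

Fix a norm $|\cdot|$, numbers $0<\eta<h\le1$ and $0<r\le h$, and multipliers $q_1,\dots,q_d\ge2$. Fix also anchor vectors $b_1,\dots,b_d$, and put $b_{d+1}=0$.

We first define a *schedule* of scales $D_t$ and phases $j_t$, backwards in time. Set $D_n=\eta$ and $j_n=d+1$. For $t=n,\dots,1$:

- If $D_t<h$, call $t$ *closing*, and set $D_{t-1}=D_t/h$ and $j_{t-1}=j_t-1$.
- Otherwise call $t$ *ordinary*, and set $D_{t-1}=D_t/q_{j_t}$ and $j_{t-1}=j_t$.

Round $n$ is closing, and all $D_t\le1$. The schedule *fails* if a $(d+1)$-th closing round occurs.

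**Lemma 5** *If the schedule fails, there are integers $m_1,\dots,m_d\ge0$ with*

$$\sum_jm_j\le n-d-1,\qquad q_j^{m_j-1}\le1/h,\qquad\prod_jq_j^{m_j}>\eta h^{-d-1}.$$

**Proof** Let $m_j$ count the ordinary rounds of phase $j$ met before the failure. At least $d+1$ rounds are closing, which gives the first bound. The ordinary scales of phase $j$ lie in $[h,1]$ and have ratio $q_j$, which gives the second. At the failure the scale is $\eta h^{-d}\prod_jq_j^{-m_j}$, and it is less than $h$. ∎

Suppose that the schedule does not fail, and put $u_0=b_{j_0}$. On round $t$, given $\nu_t$, choose a vector $v_t$ with $|v_t|\le1$ and set

$$\begin{aligned}\text{ordinary:}&\quad u_t=u_{t-1}\pm(r/D_t)v_t,&&y_t=D_tu_t,\\ \text{closing:}&\quad u_t=b_{j_t}\pm(r/h)v_t,&&y_t=u_{t-1}+hu_t.\end{aligned}$$

In both cases the two candidates for $y_t$ differ by $2rv_t$. We may therefore choose the sign so that

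$$\nu_t(y_t)\ge r\,\nu_t(v_t).\tag{4}$$

**Lemma 6** *(a) For all $t$, $|u_t-b_{j_t}|\le3r/h$.*

*(b) Let $\psi\le|\cdot|$ be a seminorm that vanishes on $y_t$ for every closing $t$. If $2r\psi(v_t)\le\eta q_{j_t}$ for every ordinary $t$, then $\psi(y_t)\le\eta$ for all $t$.*

**Proof** (a) A phase starts within $r/h$ of its anchor. Its ordinary scales are at least $h$ and at least double on each round, so they add at most $2r/h$.

(b) We show $D_t\psi(u_t)\le\eta$ by backward induction. It holds for $t=n$, since $|u_n|\le1$. On a closing round $\psi(u_{t-1})=h\psi(u_t)$, so the quantity is unchanged. On an ordinary round,

$$D_{t-1}\psi(u_{t-1})\le\frac{D_t\psi(u_t)+r\psi(v_t)}{q_{j_t}}\le\frac\eta2+\frac\eta2 .$$

Since $y_t=D_tu_t$ on ordinary rounds, the claim follows. ∎

### 4.2. The cost of few rebuilds

**Theorem 7** *Suppose that every $\nu\in\mathcal N$ has some $v\in[-1,1]^N$ with $\nu(v)\ge\sqrt N/2$. Then $\epsilon\kappa^{d/n}/10$ can be forced against $\mathcal N$. This applies to $\mathcal N_k$ for $k\le N/2$.*

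**Proof** A random sign vector has mean squared distance $N-\dim V$ from $V$, which proves the last sentence.

Let $v_t$ be the vector provided for $\nu_t$, and put $q=\kappa^{d/n}$. If $q\le2$, the pure noise $x_t=v_t/\kappa$ suffices. Otherwise run the chain in the norm $\|\cdot\|_\infty$, with

$$b_j=0,\qquad q_j=q,\qquad\eta=2/\kappa,\qquad r=h=q/\kappa,\qquad x_t=y_t/5.$$

By Lemma 5, failure would give $q^n>2\kappa^d$, which is false.

Let $U$ be the span of the at most $d$ closing vectors, and let $\psi$ be the $\ell_\infty$ distance to $U$. Since $2r=\eta q$, Lemma 6 gives $\psi(y_t)\le\eta<1$ and $\|y_t\|_\infty\le4$. So $x_t$ is a point of $U\cap[-1,1]^N$ plus noise of Euclidean norm at most $\eta\sqrt N/5\le\epsilon$. By (4), $\nu_t(x_t)\ge r\sqrt N/10=\epsilon q/10$. ∎

**Remark 8** With the parameters of their Corollary 9, the algorithm of Liu et al. has error $O(d^{1/3}\epsilon\kappa^{2/3})$ as long as it has at most $d$ columns. For $d\ge3$, $N\ge2d$ and small $\epsilon$, Theorem 7 shows that it must select more than $d$ columns on some sequence, contrary to their Theorem 8.

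The cause is their Proposition 5, whose induction goes back to Balcan et al. (2015, Lemma 3 of the arXiv version). That induction adds the newest vector to a fixed subspace, which need not preserve the angle hypothesis.

For an example, take $e_1$, $e_1+\gamma e_2$ and $e_2+\gamma e_3$. The last two each make an angle $\arctan\gamma$ with the span of their predecessors. Perturb $e_1$ to $e_1+\gamma^2e_4/100$. The new span contains $e_3+e_4/100$, so it has turned by a constant angle, whereas the lemma predicts $O(\gamma)$.

The *regret rate* stated by Liu et al. is nevertheless achievable, as Section 5 shows.

### 4.3. The cost of small size

**Theorem 9** *Let $K=k+1\le N$, $\kappa\ge2K$ and $\theta=(\sqrt s+\sqrt{2\ln n})/\sqrt K$.*

*(a) $\epsilon/\theta$ can be forced against $\mathcal N_k$.*

*(b) If $\theta\le1$, then $e^{-4}(\epsilon/\theta)(\kappa/K^{16})^{d/n}$ can be forced against $\mathcal N_k$.*

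**Proof** Let $S$ be spanned by the indicators of $K$ disjoint blocks of $\lfloor N/K\rfloor$ coordinates, and put $R=\sqrt{N/(2K)}$. Vectors in $S$ of norm at most $R$ lie in $[-1,1]^N$. A sequence of such vectors is admissible if it lies within $\epsilon$ of a subspace $U\subseteq S$ of dimension at most $d$, since we may take $l_t=P_Ux_t$.

Given $\nu_t=\mathrm{dist}(\cdot,V)$, choose a unit vector $v_t\in S\cap V^\perp$. It exists because $\dim S>k$, and $\nu_t(v_t)=1$.

(a) Play $x_t=(\epsilon/\theta)v_t$, whose norm is at most $\epsilon\sqrt K\le R$. By Lemma 15 and a union bound, some $s$-dimensional $W\subseteq S$ has $\|P_Wv_t\|\le\theta$ for all $t\le n$. Take $U=S\cap W^\perp$.

(b) By (a), we may assume $(\kappa/K^{16})^{d/n}>e^4$. Put $\Gamma=\kappa/K^8$ and $q=e^{-2}\Gamma^{d/n}$. Then

$$\kappa\le\Gamma^2,\qquad e^2\le\Gamma^{d/(2n)}\le q\le\Gamma.\tag{5}$$

Let $b_1,\dots,b_d$ be a uniformly random orthonormal system in $S$, and let $W$ be its orthogonal complement in $S$. Run the chain in the Euclidean norm, with $x_t=Ry_t/2$ and

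$$\eta=\frac{2\epsilon}R=\frac{\sqrt{8K}}\kappa,\quad r=\frac{q\eta}{4\theta},\quad h=5Kr,\quad q_j=q\omega_j,\quad\omega_j=\sqrt{\frac K{K-j}} .$$

Using $K^{-1/2}\le\theta\le1$, $q\le\Gamma$ and $K\ge2$, we have

$$\eta\le h/q\le2K^{3/2}\eta\le6K^2/\kappa,\qquad h\le6/K^6\le1/(5K).\tag{6}$$

*The schedule does not fail.* Otherwise take the $m_j$ of Lemma 5. They satisfy $q^{m_j}\le q/h\le1/\eta\le\kappa$, so $m_j\le4n/d$ by (5). Also $\prod_j\omega_j^2\le(d+1)^d/d!\le e^d$. Hence $\prod_j\omega_j^{m_j}\le e^{2n}$. Lemma 5 and (6) now give

$$\Gamma^d=(e^2q)^n>\eta\,(q/h)^{d+1}\ge\frac1{2K^{3/2}}\Big(\frac\kappa{6K^2}\Big)^d\ge\Gamma^d,$$

a contradiction.

*The learner does not find $W$.* On an ordinary round of phase $j$, the vector $v_t$ is determined by $b_1,\dots,b_j$. Given these anchors, $W$ is uniform in their orthogonal complement in $S$, which has dimension $K-j$. By Lemma 15, the inequality

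$$\|P_Wv_t\|\le\theta\omega_{j_t}\tag{7}$$

fails with probability less than $1/n$. Fix anchors for which (7) holds on all ordinary rounds. (The anchors can be fixed one at a time by conditional expectations, so the rule need not be measurable.)

*The sequence is admissible.* Let $f_j$ be the closing vector $y_t$ with $j_{t-1}=j$, or let $f_j=b_j$ if $j<j_0$. Put $U=\mathrm{span}\{f_1,\dots,f_d\}$. By Lemma 6(a) and (6), all $\|y_t\|\le2$ and

$$\|f_j-b_j\|\le3/(5K)+2h\le1/K.$$

Expand a unit vector $v\in S$ along the anchors and $W$, and replace each $b_j$ by $f_j$. This shows

$$\mathrm{dist}(v,U)\le\|P_Wv\|+\sqrt d/K\le\|P_Wv\|+\theta.$$

By (7), ordinary rounds satisfy $2r\,\mathrm{dist}(v_t,U)\le4r\theta\omega_{j_t}=\eta q_{j_t}$. Lemma 6(b) yields $\mathrm{dist}(x_t,U)\le R\eta/2=\epsilon$. Since $\|x_t\|\le R$, the sequence is admissible.

Finally, (4) gives $\nu_t(x_t)\ge Rr/2=q\epsilon/(4\theta)$, which is at least the claimed value. ∎

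### 4.4. The trade-off

**Corollary 10** *Let $k\le N/2$.*

*(a) If $k\ge\min\{M,2d\}$, then $\frac1{10}\epsilon\kappa^{d/n}\le\rho(k,M)\le6\epsilon\kappa^{d/n}$.*

*(b) If $M\ge d\ln(3d)$ and $\kappa\ge4d$, then with $\Lambda=\ln(2d\ln\kappa)$,*

$$c\,\alpha\epsilon\kappa^{d/n}\le\rho(k,M)\le C\sqrt\Lambda\;\alpha\epsilon\kappa^{d/n}.$$

*The factor $\sqrt\Lambda$ can be dropped if $s\ge\min\{d,\ln n\}$. Both lower bounds can be forced against $\mathcal N_k$.*

**Proof** (a) Use Theorem 7, and Theorem 3(a) with size $\min\{M,2d\}$. For size $2d$ we have $\alpha_0\le\sqrt2$. For size $M$ we have $\alpha_0^{y}=y^{-y/2}\le\sqrt2$, where $y=1-d/n$.

(b) Since $K\theta^2\le3(s+\ln n)$, we have $\alpha\le2\max\{1,1/\theta\}$. If $\theta>1$ or $k\ge2d$, then $\alpha\le2$ and Theorem 7 gives the lower bound. Otherwise $K\le2d$ and $K^{16d/n}\le e^{16}$, so Theorem 9(b) gives it.

For the upper bound, note that $\Lambda\ge1$. If $s\ge\min\{d,\ln n\}$, then $\alpha_0^2\le2\alpha^2$. If $\ln M\le\Lambda s$, then $\alpha_0^2\le3\Lambda\alpha^2$. In these cases Theorem 3(a) suffices.

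Otherwise take $p=\lfloor\ln M/\Lambda\rfloor\ge(s+\ln n)/(6\Lambda)$. Then $2pE\ln\kappa\le(2d\ln\kappa)^p\le M$, and Theorem 4 gives error at most $10\sqrt{6\Lambda}\,\alpha\epsilon$. ∎

**Corollary 11** *Let $k<N$, $\kappa\ge2(k+1)$ and $0<\delta<1$.*

*(a) Error $(1+\delta)\alpha_0\epsilon$ is attainable with $32d\delta^{-2}\ln(9\kappa/\delta)$ rebuilds. Error $(1-\delta)\alpha_0\epsilon$ requires $M+1\ge e^{\delta^2s/2}$.*

*(b) Let $k=d$ and $20\le A\le\sqrt d/2$. Error $A\epsilon$ requires $M+1\ge e^{d/(8A^2)}$, and $e^{O(d\ln A/A^2)}\ln\kappa$ rebuilds suffice.*

**Proof** The lower bounds rearrange Theorem 9(a), using $1/\theta=\alpha_0/(1+\sqrt{2\ln n/s})$. The upper bounds are Theorem 3(b), and Theorem 4 with $p=\lceil200d/A^2\rceil$. ∎

For example, with $k=2d-1$, error $1.42\epsilon$ takes $O(d\ln\kappa)$ rebuilds, while error $1.41\epsilon$ takes $e^{\Omega(d)}$.

## 5. Regret of restarted mirror descent

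Define

$$\mathcal R(k,M)=\inf\;\sup\;\limsup_{T\to\infty}\frac{\mathrm{Regret}_T}{\sqrt T}.$$

The supremum is over infinite admissible sequences. The infimum is over restarted OMD of rank $k$ that restart at most $M$ times on each such sequence.

**Lemma 12** *A $(k,M)$-strategy with error $r$ gives a restarted OMD of rank $k$ with at most $M$ restarts. With $G=\sqrt k+\epsilon+2r$, it satisfies $\mathrm{Regret}_T\le4G\sqrt{nT}$ for all $T$, and $\limsup_T\mathrm{Regret}_T/\sqrt T\le4G$.*

**Proof** We use the ellipsoidal regularizer of Hazan et al. Some care is needed, because projecting a loss onto the pseudo kernel $V$ can take it out of the cube.

Let $m=\dim V$, and let $Q$ have orthonormal columns spanning $V$. Apply Lemma 16 to the rows of $Q$ to obtain $\pi$ and $\Sigma$. Put $B=Q\Sigma^{-1}Q^T/m$, or $B=0$ if $m=0$. Then $B_{ii}\le1$, so the squared diameter of $\Delta(N)$ in $\|\cdot\|_{I+B}$ is at most $6$.

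For $y=P_Vx_t$ we have $\|y-l_t\|\le\epsilon+r$. Since $m\pi_i\le1$,

$$\|y\|_{(I+B)^{-1}}\le\Big(\sum_im\pi_iy(i)^2\Big)^{1/2}\le\sqrt m+\epsilon+r.$$

Thus $\|x_t\|_{(I+B)^{-1}}\le G$.

Restart with $H=G(I+B)/3$ whenever $V$ changes. By Theorem 1, an epoch of length $L$ has regret at most $4G\sqrt L$. There are at most $n$ epochs, and only the last is infinite. ∎

For the converse, let $N\ge2$ and $\bar w=\mathbf1/N$, and define

$$D_H=\max_i\|e_i-\bar w\|_H,\quad\|x\|_*=\max\{x\cdot z:z\perp\mathbf1,\ \|z\|_H\le1\},\quad\nu_H(x)=D_H\|x\|_* .$$

**Lemma 13** *Suppose that a restarted OMD currently holds $H$, and let $x\in\mathbb R^N$. There is a continuation, using only $\pm x$ and losses of norm at most $\epsilon$, on which the algorithm either restarts or has $\limsup_T\mathrm{Regret}_T/\sqrt T\ge\nu_H(x)/4$.*

**Proof** Assume that no restart occurs. Let $g(x)\perp\mathbf1$ satisfy $z^THg(x)=z\cdot x$ for all $z\perp\mathbf1$. Then $x\cdot g(x)=\|x\|_*^2$. On loss $x$, rule (1) moves the iterate by $-g(x)/(2\sqrt\tau)$, provided that the result lies in the simplex.

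For $z\perp\mathbf1$ we have $g(Hz)=z$. Since $\sum\tau^{-1/2}$ diverges, losses of norm at most $\epsilon$ can steer the iterate to $\bar w$ along a segment in finitely many rounds. Do so.

*Case $\|x\|_*\ge D_H$.* Play zero losses until $\bar w-g(x)/\sqrt\tau\in\Delta(N)$. Then alternate $x$ and $-x$ forever. The steps alternate in sign and decrease in size, so the iterates stay in the simplex. A pair of rounds costs each expert $0$ and costs the learner $\|x\|_*^2/(2\sqrt\tau)$. The limit superior is therefore at least $\|x\|_*^2/2\ge\nu_H(x)/2$.

*Case $\|x\|_*<D_H$.* Let $z=e_i-\bar w$ attain $D_H$. For a large $L$, play $-Hz/(2\sqrt L)$ for $L$ rounds. The iterate moves at most halfway from $\bar w$ to $e_i$, so these rounds add at least $D_H^2\sqrt L/4$ to the regret against expert $i$. Steer back to $\bar w$ and repeat, with $L$ growing fast enough that earlier rounds are negligible. The limit superior is at least $D_H^2/4\ge\nu_H(x)/4$. ∎

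**Theorem 14** *Let $N\ge4d$.*

*(a) If $k\ge\min\{M,2d\}$, and in particular for unrestricted $H$,*

$$\mathcal R(k,M)=\Theta\big(\sqrt d+\epsilon\kappa^{d/(M+1)}\big).$$

*(b) If $k<2d$, $M\ge d\ln(3d)$ and $\kappa\ge4d$, then*

$$c\big(\sqrt d+\alpha\epsilon\kappa^{d/n}\big)\le\mathcal R(k,M)\le C\big(\sqrt d+\sqrt\Lambda\,\alpha\epsilon\kappa^{d/n}\big).$$

**Proof** The upper bounds follow from Lemma 12 and Corollary 10, using size $\min\{M,2d\}$ in (a).

For the lower bounds, suppose that $r$ can be forced against the seminorms $\nu_H$ of the allowed matrices. An algorithm defines a rule as follows. Present $\nu_H$ for the current $H$, receive $x_t$, and run the continuation of Lemma 13 until the next restart. If there is none, present the same seminorm from then on.

Take an admissible $x_1,\dots,x_n$ that forces $r$ against this rule. The resulting loss sequence is also admissible, since it consists of the vectors $\pm x_t$ and pure noise. The algorithm cannot restart $n$ times, so one continuation lasts forever. Hence $\mathcal R(k,M)\ge r/4$.

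It remains to see what can be forced. We have $\nu_H(e_i)\ge e_i\cdot(e_i-\bar w)\ge1/2$, and $\nu_H^2$ is a quadratic form. Averaging over signs shows that any $m$ coordinates support a sign vector $v$ with $\nu_H(v)\ge\sqrt m/2$. Taking $m=d$ and the kernel $\mathrm{span}\{e_1,\dots,e_d\}$ forces $\sqrt d/2$. Taking $m=N$ and using Theorem 7 forces $\epsilon\kappa^{d/n}/10$. This proves (a).

For (b), let $H=\beta I+B$ and $V=\mathrm{range}\,B+\mathbb R\mathbf1$. Unit vectors in $V^\perp$ have $H$-norm $\sqrt\beta$, and $D_H\ge\sqrt{\beta/2}$. Hence $\nu_H\ge\mathrm{dist}(\cdot,V)/\sqrt2$. Apply Corollary 10(b) with size $k+1$, which changes $\alpha$ by at most a factor $\sqrt2$. ∎

For fixed $d$ and $\epsilon>0$, the coefficient in (a) stays bounded as $N\to\infty$ exactly when $M=\Omega(\ln N)$. Without noise, $d$ restarts suffice.

For finite horizons, take $k=M=\lceil3d/2\rceil-1$. Theorem 3(a) gives error at most $6\epsilon\kappa^{2/3}=6(N\epsilon)^{1/3}$. Lemma 12 then gives, for every $T$,

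$$\mathrm{Regret}_T=O\Big(\sqrt T\,\big(d+d^{1/2}(N\epsilon)^{1/3}\big)\Big).$$

## 6. Concluding remarks

The number of rebuilds fixes the exponent of $\sqrt N/\epsilon$ in the error of a pseudo kernel. Its size fixes a further factor, which can be substantially reduced only with exponentially many rebuilds in $k-d$.

Two gaps remain, both for $k-d=o(d)$. When $s\ll\ln n$, our bounds differ by up to $\sqrt\Lambda$. When $d<M<d\ln(3d)$, Theorems 3 and 7 determine the exponent of $\kappa$ but not the accompanying power of $d$. We also do not claim that the strategy of Theorem 4 is efficient.

Theorem 14 describes the limits of restarted quadratic mirror descent. It does not bound other methods, such as Hedge.

## Appendix A. Necessary lemmata

**Lemma 15** *Let $W$ be a uniformly random $s$-dimensional subspace of an $m$-dimensional subspace of $\mathbb R^N$. If $\|v\|\le1$ and $n\ge2$, then*

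$$\Pr\Big[\|P_Wv\|>\frac{\sqrt s+\sqrt{2\ln n}}{\sqrt m}\Big]<\frac1n .$$

**Proof** The case $s=m$ is trivial. By projecting and rescaling, we may assume that $v$ is a unit vector in the $m$-dimensional space. Dasgupta and Gupta (2003, Lemma 2.2) show that for $\beta>1$,

$$\Pr[\|P_Wv\|^2\ge\beta s/m]\le\exp\big(\tfrac s2(1-\beta+\ln\beta)\big).$$

Take $\beta=(1+z)^2$ with $z=\sqrt{2\ln n/s}$, and use $1-\beta+\ln\beta<-z^2$. ∎

**Lemma 16 (Kiefer and Wolfowitz, 1960)** *If $z_1,\dots,z_N$ span $\mathbb R^m$, there is $\pi\in\Delta(N)$ such that $\Sigma=\sum_i\pi_iz_iz_i^T$ is invertible and $z_i^T\Sigma^{-1}z_i\le m$ for all $i$, with equality when $\pi_i>0$.*

Since $\pi_iz_iz_i^T\preceq\Sigma$, these weights also satisfy $m\pi_i\le1$.
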